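# ON THE $G_2$ CONDITION FOR FIRST ORDER AUTOREGRESSIONS WITH BOUNDED, POSSIBLY SINGULAR INNOVATIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask when the stationary sequence $X_j=aX_{j-1}+\varepsilon_j$, $0<|a|<1$, with bounded i.i.d. innovations satisfies the Markov assumption $G_2$. No absolutely continuous component is assumed. If the atoms of the innovation law have total mass less than $|a|$, then $G_2$ holds if and only if the innovation accumulated over some fixed number of steps satisfies Cramér's condition. The stationary law then has a Hölder continuous density. The bound $|a|$ is exact: for each $p\in[|a|,1)$ there are bounded innovations with a single atom, of mass $p$, which satisfy Cramér's condition and for which $G_2$ fails. For non-atomic innovations meeting the criterion, kernel density estimators satisfy a Berry-Esséen bound of order $(nh)^{-1/2}$ at points of positive density.

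**Key words :** $G_2$-Markov sequence, autoregression, singular innovations, stationary density, Berry-Esséen theorem.

**AMS Subject Classification No. :** Primary - 60J05, Secondary - 60G30, 62G07.

## 1. Introduction

Rosenblatt (1970) and Yakowitz (1985) used the Markov assumption $G_2$ to obtain the limit law of kernel density estimators, and Basu and Sahoo (1998) studied the speed of that convergence. Basu and Sahoo recommend $G_2$ on two grounds: it asks less than Doeblin's condition $D_0$, and it covers certain ARMA models. Taken together, these suggest a question. Which autoregressions satisfy $G_2$ when $D_0$ is unavailable because the innovations are singular? And is there then a stationary density to estimate?

The two extreme cases are known. Bounded innovations with an absolutely continuous component give uniform mixing, and hence $G_2$ (Athreya and Pantula (1986)). Bernoulli innovations with $0<a\le 1/2$ do not even give strong mixing (Andrews (1984)). The mixing criteria of Gorodetskii (1977) and Withers (1981) assume a density, and the spectral gap theorem of Kulik (2011) for Lévy driven Ornstein-Uhlenbeck processes rests on a local Doeblin condition.

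For random walks on the circle, Cohen and Lin (2026) compare $G_2$ with Doeblin's condition. There the stationary law is uniform, so Parseval's identity decides $G_2$. For an autoregression the stationary law is not explicit, and its density may vanish or be unbounded. We know of no earlier theorem giving $G_2$ for an autoregression all of whose transition probabilities are singular.

We treat first order autoregressions with coefficient $a$ and bounded innovations. When the atoms of the innovation law have total mass less than $|a|$, we show that a Cramér condition is necessary and sufficient for $G_2$. This settles the question for all bounded non-atomic innovations. For example, innovations with the Cantor distribution give a $G_2$-sequence for every $a$. The criterion can fail as soon as one atom has mass $|a|$.

Section 2 fixes the model and proves necessity. Section 3 bounds the concentration function of the stationary law, and Section 4 deduces that it has a continuous density. The criterion is proved in Section 5 and the exactness of the threshold in Section 6. Section 7 returns to density estimation, and Section 8 contains some remarks. The letters $C$ and $c$ denote positive constants which may change from line to line.

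## 2. The Autoregressive Model and the Markov Assumption

Let $\{\varepsilon_j\}$ be i.i.d. with a non-degenerate law $\mu$ of bounded support and characteristic function $\phi$. Let $p$ be the total mass of the atoms of $\mu$. For $0<|a|<1$ put $b=|a|$ and
$$X_j=aX_{j-1}+\varepsilon_j=\sum_{i\ge0}a^i\varepsilon_{j-i}.\tag{2.1}$$
The law $\nu$ of $X_j$ has characteristic function $\hat\nu(t)=\prod_{j\ge0}\phi(a^jt)$. We have $X_n=a^nX_0+Y_n$, where $Y_n$ is independent of $X_0$ and has characteristic function $\phi_n(t)=\prod_{j<n}\phi(a^jt)$.

Let $P$ be the transition operator on $L^2(\nu)$ and $P^*$ its adjoint, so that $P^{*n}u(X_n)=E[u(X_0)\mid X_n]$. Let $\rho_n$ be the norm of $P^n$ on the functions of mean zero. It equals the maximal correlation of $X_0$ and $X_n$. Rosenblatt's assumption is
$$\rho_n<1\quad\text{for some }n.\tag{$G_2$}$$
Since $\rho_{m+n}\le\rho_m\rho_n$, it makes $\rho_n$ decrease geometrically. It is the $\rho$-mixing condition for Markov sequences (see Bradley (2005)). We compare it with
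$$\limsup_{|t|\to\infty}|\phi_n(t)|<1\quad\text{for some }n.\tag{C}$$

The sequence $\{X_{nj}\}_j$ is again of the form (2.1). Its coefficient is $a^n$, its innovations are distributed as $Y_n$, their atoms have total mass $p^n$, and its stationary law is $\nu$. It satisfies $G_2$ exactly when $\{X_j\}$ does. So when (C) holds and $p<b$, we may pass to such a subsequence with $n$ even and assume
$$0\le p<a,\qquad \theta:=\limsup_{|t|\to\infty}|\phi(t)|<1.\tag{2.2}$$

**RESULT 2.1.** *For every value of $p$, $G_2$ implies* (C).

**PROOF.** Choose $t_0>0$ with $|\phi(t)|<1$ for $0<|t|\le t_0$. If $|t|\ge t_0$, some $|a^jt|$ lies in $[bt_0,t_0]$. Hence $|\hat\nu(t)|\le\kappa$ for $|t|\ge t_0$, with a constant $\kappa<1$.

The covariance of $e^{itX_n}$ and $e^{ita^nX_0}$ is $\phi_n(t)(1-|\hat\nu(a^nt)|^2)$, and its modulus is at most $\rho_n$. Therefore $\limsup_{|t|\to\infty}|\phi_n(t)|\le\rho_n/(1-\kappa^2)$, which is less than 1 for large $n$. ∎

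## 3. Concentration of the Stationary Law

Condition (C) is not used in this section. We write $\|\cdot\|$ for total variation, $D$ for relative entropy, $I$ for mutual information and $\mathcal H$ for differential entropy. We use the following standard facts (Dupuis and Ellis (1997), Cover and Thomas (2006)).

- $D$ is jointly convex and weakly lower semicontinuous. It obeys the chain rule and does not increase under Markov kernels.
- If $I(Z;\xi)<\infty$, then almost all conditional laws of $Z$ given $\xi$ are absolutely continuous with respect to the law of $Z$.
- (De Bruijn's identity.) If $Z$ is bounded and $W$ is an independent standard normal variable, then
$$r\frac{d}{dr}\mathcal H(Z+rW)=EV_r^2,\qquad V_r=E[W\mid Z+rW].\tag{3.1}$$

The functional $J$ below is that of Donsker and Varadhan (1975). Relating mutual information to dimension goes back to Furstenberg and Ledrappier (see Lessa (2020)). Flatness is a form of the saturation of scales in Hochman (2014).

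Let $\gamma_r$ be the $N(0,r^2)$ density. For a finite signed measure $\lambda$ put
$$\Theta_r(\lambda)=r\,\|\lambda*\gamma_r'\|_1 .$$
Given a positive sequence $r_k\to0$, call $\lambda$ *flat* if $\Theta_{cr_k}(\lambda)\to0$ for every $c>0$.

**LEMMA 3.1.** (i) *The flat measures form a linear space, closed in total variation and invariant under invertible affine maps of the line.*

(ii) *A finite measure which is absolutely continuous with respect to a positive flat measure is flat.*

(iii) *If $\lambda$ is a probability measure and $\|\lambda*\delta_{s_k}-\lambda\|\to0$ for some non-zero $s_k\to0$, then $r_k$ can be chosen so that $\lambda$ is flat.*

**PROOF.** The seminorm $\Theta_r$ is translation invariant and bounded by $\|\cdot\|$. A dilation of $\lambda$ only rescales $r$. This gives (i).

For a bounded Lipschitz function $u$, compare $(u\lambda)*\gamma_r'$ with $u\cdot(\lambda*\gamma_r')$. Since $\int|x\gamma_r'(x)|dx=1$, we get
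$$\Theta_r(u\lambda)\le\|u\|_\infty\Theta_r(\lambda)+r\,\mathrm{Lip}(u)\|\lambda\|.$$
Such functions are dense in $L^1(\lambda)$, so (ii) follows from (i).

For (iii), put $\eta_k=|s_k|+\|\lambda*\delta_{s_k}-\lambda\|$ and $F=\lambda*\gamma_r$. Taylor's formula and $\|F''\|_1\le2r^{-2}$ give $|s_k|\,\|F'\|_1\le\eta_k+s_k^2/r^2$. With $r_k=|s_k|\eta_k^{-1/2}\to0$ we obtain $\Theta_{cr_k}(\lambda)\le(c+c^{-1})\eta_k^{1/2}\to0$. ∎

Call a bounded random pair $(Z,\xi)$ *stationary* if $Z'=(Z-\xi)/a$ has the same law $\sigma$ as $Z$. Call it *ergodic* if, in addition, every Borel set $G$ with $1_G(Z)=1_G(Z')$ a.s. has $\sigma(G)\in\{0,1\}$. If $\Lambda$ is the joint law and $\tau$ is the law of $\xi$, put
$$J(\Lambda)=D(\Lambda\,\|\,\sigma\otimes\mu)=I(Z;\xi)+D(\tau\|\mu).$$

**LEMMA 3.2.** *Every ergodic pair satisfies $J(\Lambda)\ge\min\{\log(1/b),\log(1/p)\}$.*

**PROOF.** Assume $J(\Lambda)<\infty$. If $\tau$ is purely atomic, it is carried by the atoms of $\mu$, and so $D(\tau\|\mu)\ge\log(1/p)$. Suppose from now on that $\tau$ is not purely atomic.

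*Step 1: an entropy identity.* Let $W$ be standard normal and independent of the pair, and put $g(r)=\mathcal H(Z+rW)$. Since $Z+rW=\xi+a(Z'+rW/a)$, conditioning on $\xi$ gives
$$I(\xi;Z+rW)=\log(1/b)-\{g(r/b)-g(r)\}+I(\xi;Z'+rW/a).\tag{3.2}$$
The left side is at most $J(\Lambda)$. By (3.1), the term in braces is at most $\log(1/b)$. So $I(\xi;Z'+rW/a)\le J(\Lambda)$, and letting $r\to0$ shows that $I(\xi;Z')<\infty$. By (3.2) it now suffices to find $r_k$ with $g(r_k/b)-g(r_k)\to0$.

*Step 2: a flat part of $\sigma$.* Let $\lambda_e$ be the law of $Z$ given $\xi=e$, and let $\sigma'$ be the law of $aZ'$. Then $\lambda_e*\delta_{-e}$ is the law of $aZ'$ given $\xi=e$. Both $I(\xi;Z)$ and $I(\xi;Z')$ are finite. Hence, for $\tau$-almost every $e$,
$$(e,\ \lambda_e,\ \lambda_e*\delta_{-e})\in\mathbb R\times L^1(\sigma)\times L^1(\sigma').$$
These triples form an uncountable subset of a separable metric space, so one of them is a limit of others. Thus there are $e$ and $e_k\ne e$, with $e_k\to e$, such that
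$$\|\lambda_e*\delta_{-e_k}-\lambda_e*\delta_{-e}\|\le\|\lambda_e-\lambda_{e_k}\|+\|\lambda_{e_k}*\delta_{-e_k}-\lambda_e*\delta_{-e}\|\to0.$$
By Lemma 3.1(iii) we can fix $r_k$ so that this $\lambda_e$ is flat.

*Step 3: $\sigma$ is flat.* By Lemma 3.1, the sets $G$ for which $1_G\sigma$ is flat are closed under countable unions. Choose one of maximal measure. By part (ii), $G$ carries every positive flat measure that is absolutely continuous with respect to $\sigma$. In particular $\sigma(G)>0$.

Consider the measure $\sigma_G(\cdot)=P(Z\in G,\ Z'\in\cdot\,)$. It is the $\tau$-mixture of the images of the measures $1_G\lambda_e$ under $z\mapsto(z-e)/a$. Almost all $1_G\lambda_e$ are flat by part (ii). Dominated convergence therefore gives
$$\Theta_{cr_k}(\sigma_G)\le\int\Theta_{bcr_k}(1_G\lambda_e)\,\tau(de)\to0.$$
Since $\sigma_G\le\sigma$, it is carried by $G$. So $Z\in G$ implies $Z'\in G$ almost surely. As $Z$ and $Z'$ have the same law, $1_G(Z)=1_G(Z')$ a.s., and ergodicity gives $\sigma(G)=1$.

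*Step 4.* If $F$ is the density of $Z+rW$, then $V_r=-r(F'/F)(Z+rW)$. Hence $E|V_r|=\Theta_r(\sigma)$, and
$$EV_r^2\le(E|V_r|\,E|W|^3)^{1/2}\le2\,\Theta_r(\sigma)^{1/2}.$$
By (3.1) and dominated convergence, $g(r_k/b)-g(r_k)=\int_1^{1/b}EV_{cr_k}^2\,dc/c\to0$. ∎

**THEOREM 3.1.** *Let $s_0=\min\{1,\log p/\log b\}$, with $s_0=1$ if $p=0$. For every $s<s_0$,*
$$\sup_x\nu[x-r,x+r]\le C_s\,r^{s},\qquad 0<r\le1.$$

**PROOF.** Write $X=\sum_{j\ge0}a^j\xi_j$ with $\xi_j$ i.i.d. with law $\mu$. If the bound fails, then for infinitely many $n$ there is $x_n$ with $P(|X-x_n|\le b^n)\ge b^{ns}$. Condition on this event. The conditional law of $(\xi_j)$ has relative entropy at most $ns\log(1/b)$ with respect to the product law.

Put $Z_0=x_n$ and $Z_{j+1}=(Z_j-\xi_j)/a$. Then $Z_j$ is a function of $\xi_0,\dots,\xi_{j-1}$, and
$$Z_j=\sum_{i\ge j}a^{i-j}\xi_i+a^{-j}(x_n-X).$$
So for $j\le n$ the pair $(Z_j,\xi_j)$ lies in a fixed square $[-A,A]^2$. Let $\Lambda_j$ be its conditional law. The chain rule gives $\sum_{j<n}J(\Lambda_j)\le ns\log(1/b)$.

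Take a weak limit point $\Lambda$ of $n^{-1}\sum_{j<n}\Lambda_j$. It is the law of a stationary pair. By convexity and lower semicontinuity, $J(\Lambda)\le s\log(1/b)$.

The laws of stationary pairs in $[-A,A]^2$ form a compact convex set. So do the minimizers of $J$ on it, and we choose an extreme point $\Lambda^*$ of the set of minimizers. It is ergodic. Otherwise, conditioning on $Z\in G$ and on $Z\notin G$ would split it into two distinct stationary laws. The value $J(\Lambda^*)$ would be the corresponding average of their values, because $J$ is the $\sigma$-average of $D(\mathcal L(\xi\mid Z=z)\|\mu)$. Both would then be minimizers, contrary to extremality.

Lemma 3.2 now gives $s_0\log(1/b)\le J(\Lambda^*)\le s\log(1/b)$, a contradiction. ∎

**REMARK.** When $\mu$ has only one atom, the exponent $s_0$ cannot be increased. A run of $n$ visits to the atom has probability $p^n$ and confines $X_j$ to an interval of length $Cb^n$.

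## 4. Existence and Continuity of the Stationary Density

As in Shmerkin (2014), we combine full dimension with power decay of a Fourier transform. The atoms prevent a direct factorization of $\nu$, so we compare it with an auxiliary autoregression.

**THEOREM 4.1.** *If $p<|a|$ and* (C) *holds, then $\int|t|^\delta|\hat\nu(t)|\,dt<\infty$ for some $\delta>0$. In particular $\nu$ has a Hölder continuous density $f$.*

**PROOF.** Assume (2.2). Let $\mu_c$ be the normalized non-atomic part of $\mu$, with characteristic function $\phi_c$. Choose $\theta_1<1$ and $R\ge1$ with $|\phi(t)|\le\theta_1$ for $|t|\ge R$. Next choose $\beta\in(\theta_1,1)$ and $\kappa>0$ with $p+\kappa\le\beta a$. Finally choose an integer $M$ with $(\theta_1/\beta)^M\le(1-a)\kappa^2$. Put
$$\psi(t)=a^M+(1-a^M)|\phi_c(t)|^2 .$$
We claim that
$$|\phi(t)|^M\le\beta^M\psi(t)\qquad(|t|\ge R).\tag{4.1}$$
Indeed, if $|\phi_c(t)|\le\kappa$, then $|\phi(t)|\le p+\kappa\le\beta a$. If $|\phi_c(t)|>\kappa$, then $|\phi(t)|^M\le\theta_1^M\le\beta^M(1-a)\kappa^2\le\beta^M\psi(t)$.

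The function $\psi$ is the characteristic function of a law of bounded support whose only atom has mass $a^M$. Hence $\Psi(t)=\prod_{l\ge0}\psi(a^{Ml}t)$, which is continuous and strictly positive, is the characteristic function of the stationary law $\nu'$ of an autoregression with coefficient $a^M$. Theorem 3.1 applies to $\nu'$ with $s_0=1$. So for every $\delta>0$ and $T\ge1$,
$$\int_{|t|\le T}\Psi\le C\int\Psi(t)e^{-t^2/2T^2}dt=CT\int e^{-T^2x^2/2}\nu'(dx)\le C_\delta T^\delta.\tag{4.2}$$

Let $S_k=\{t:Ra^{-Mk}\le|t|<Ra^{-M(k+1)}\}$. For $t\in S_k$, apply (4.1) to the factors $\phi(a^jt)$ with $j<Mk$, and group them by the residue of $j$ modulo $M$. This gives
$$|\hat\nu(t)|\le\beta^{Mk}\prod_{i<M}\Big(\frac{\Psi(a^it)}{\Psi(a^{Mk+i}t)}\Big)^{1/M}\le C\beta^{Mk}\sum_{i<M}\Psi(a^it),$$
since the arguments in the denominators stay in a fixed bounded interval. By (4.2),
$$\int_{S_k}|t|^\delta|\hat\nu(t)|\,dt\le C_\delta(\beta a^{-2\delta})^{Mk}.$$
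This is summable in $k$ when $\delta$ is small. ∎

## 5. The Criterion for $G_2$

We first show that Cramér's condition survives localization with the same constant. The proof uses weak limits of characters, in the manner of Host, Méla and Parreau (1986).

**LEMMA 5.1.** *Divide the line into intervals of length $r$. Let $\varepsilon$ have law $\mu$, and let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$ given the interval containing it. Then*
$$\limsup_{|t|\to\infty}E\cos t(\varepsilon-\varepsilon')\le\limsup_{|t|\to\infty}|\phi(t)|.$$

**PROOF.** Let $e_t(x)=e^{itx}$, and let $\Pi$ be conditional expectation in $L^2(\mu)$ given the interval. It has finite rank, and $E\cos t(\varepsilon-\varepsilon')=\|\Pi e_t\|_2^2$.

Choose $|t_k|\to\infty$ along which the upper limit is attained and $e_{t_k}$ converges weakly to some $\chi$. The upper limit then equals
$$\|\Pi\chi\|_2^2\le\|\chi\|_2^2=\lim_k\lim_l\phi(t_l-t_k).$$
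The last expression is at most $\limsup_{|t|\to\infty}|\phi(t)|$. ∎

**THEOREM 5.1.** *Let the innovations be bounded, with atoms of total mass $p<|a|$. Then $\{X_j\}$ is a $G_2$-sequence if and only if* (C) *holds.*

**PROOF.** Necessity is Result 2.1. For sufficiency assume (2.2), and suppose that $\rho_n=1$ for every $n$. Norms are those of $L^2(\nu)$ unless marked otherwise.

Choose real $u_k$ of mean zero with $\|u_k\|=1$ and $\|P^{*(k+1)}u_k\|\to1$. Put $g_k=P^{*k}u_k$. We have the identity
$$E\{u(X_0)-P^{*N}u(X_N)\}^2=\|u\|^2-\|P^{*N}u\|^2.$$
It shows that, for each fixed $N$,
$$E\{g_k(X_0)-P^*g_k(X_1)\}^2\to0,\qquad E\{P^{*(k-N)}u_k(X_0)-g_k(X_N)\}^2\to0.\tag{5.1}$$

For continuous $v$, the functions $P^kv(x)=Ev(a^kx+Y_k)$ tend to $\int v\,d\nu$ uniformly on the support of $\nu$. By density, $P^kv\to\int v\,d\nu$ in $L^2(\nu)$ for all $v$. Hence $\langle g_k,v\rangle=\langle u_k,P^kv\rangle\to0$, that is, $g_k\to0$ weakly.

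Let $f$ be the continuous density of Theorem 4.1. Choose compact intervals $B$ and $B'$ of positive length, with $B$ in the interior of $B'$ and $f>0$ on $B'$. Since $a^NX_0\to0$ uniformly and $Y_N$ converges in law to $\nu$, there is $N$ with $P(X_N\in B\mid X_0)\ge c$. The second relation in (5.1) then gives $\|g_k1_B\|\ge\sqrt c-o(1)$. As $f$ is bounded,
$$\liminf_k\int_Bg_k^2\,dx>0.\tag{5.2}$$

Take a Lipschitz function $\omega$ with $0\le\omega\le1$, equal to 1 on $B$ and supported in the interior of $B'$. Put $F_k=\omega g_k$. Since $f$ is bounded below on $B'$, the functions $g_k1_{B'}$ are bounded and weakly null in $L^2(dx)$. So the Fourier transforms $\hat F_k$ tend to zero pointwise and boundedly.

Let $s=(\varepsilon-\varepsilon')/a$, with $\varepsilon,\varepsilon'$ as in Lemma 5.1. By that lemma, $2(1-E\cos ts)\ge1-\theta$ outside a bounded set of $t$. Plancherel's identity gives
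$$E\int\{F_k(x+s)-F_k(x)\}^2dx\ge(1-\theta)\int F_k^2\,dx-o(1).\tag{5.3}$$

For an upper bound put $\Delta_k(x,e)=g_k(x)-P^*g_k(ax+e)$. The first relation in (5.1) gives $\int\!\int_{B'}\Delta_k^2\,dx\,\mu(de)\to0$. Because $a(x+s)+\varepsilon'=ax+\varepsilon$,
$$F_k(x+s)-F_k(x)=\omega(x+s)\{\Delta_k(x+s,\varepsilon')-\Delta_k(x,\varepsilon)\}+\{\omega(x+s)-\omega(x)\}g_k(x).$$
Here $|s|\le r/a$. For small $r$, the right side vanishes unless both $x$ and $x+s$ lie in $B'$. So the left side of (5.3) is at most $Cr^2+o(1)$, with $C$ independent of $r$.

Letting $k\to\infty$ and then $r\to0$, we get $\int F_k^2\,dx\to0$. This contradicts (5.2). ∎

**EXAMPLE 5.1.** Let $\varepsilon=\sum_{k\ge1}\pm3^{-k}$, with independent fair signs. This is the Cantor distribution, with $p=0$ and $\phi(t)=\prod_k\cos(t/3^k)$. If $|t|\ge3\pi/4$, some $|t|/3^k$ lies in $[\pi/4,3\pi/4)$, so $|\phi(t)|\le2^{-1/2}$. Thus for every $a$ the sequence is $G_2$ and has a Hölder continuous stationary density.

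For $a=1/3$ we have $|\phi_n(3^l\pi)|=|\phi(\pi)|^n>0$ for all $l\ge n$, so $Y_n$ is not absolutely continuous. By Jessen and Wintner (1935), a convergent series of independent discrete variables has a law of pure type. Hence $Y_n$ is singular. Every transition probability $P^n(x,\cdot)$ is therefore singular with respect to $\nu$, and $D_0$ fails.

**EXAMPLE 5.2.** Let $a=1/2$ and $\varepsilon=\sum_{k\ge1}\pm2^{-k!}$. Again $p=0$, but $|\phi_n(2^{l!+n}\pi)|\to1$ as $l\to\infty$, for each $n$. This sequence is not $G_2$.

## 6. Failure of the Criterion for a Heavier Atom

When an atom has mass greater than $|a|$, long runs of visits to it produce an infinite peak in the stationary density. We make the rest of $\mu$ so thin that such a run can still be recognized from the state many steps later. Replacing a density by a random empirical measure, as we do below, is a standard way of building thin measures with small Fourier transform.

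Let $\mathcal R_p$ be the class of laws $p\delta_0+(1-p)q(x)dx$, where $q$ is a bounded density with compact support in $(-1,1)$.

**LEMMA 6.1.** *Let $b<p<1$, $\mu\in\mathcal R_p$ and $L\ge1$. There are $\mu_m\in\mathcal R_p$ whose characteristic functions converge uniformly to that of $\mu$, and for which $\rho_L\to1$.*

**PROOF.** Constants may depend on $a,p,q,L$, but not on $m$. Put $N=m^4$ and $\delta=b^{2m}$.

*Step 1: the construction.* Let $U=(U_1,\dots,U_N)$ be a sample from $q$. Let $\mu_m$ have mass $p$ at 0, and mass $(1-p)/N$ spread uniformly over each interval $[U_i-\delta,U_i+\delta]$. For large $m$ it lies in $\mathcal R_p$.

The empirical characteristic function $\hat q_N$ of the sample and the function $\hat q$ are both 1-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $1/m$ in $[-\delta^{-2},\delta^{-2}]$, which has $e^{O(m)}$ points. It shows that $\hat q_N-\hat q\to0$ uniformly on that interval, in probability. Outside the interval, $|\sin(\delta t)/(\delta t)|\le\delta$. Since $\hat q$ vanishes at infinity, we conclude that
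$$\sup_t|\hat\mu_m(t)-\hat\mu(t)|\to0\quad\text{in probability}.\tag{6.1}$$

*Step 2: words.* Label the innovation $\varepsilon_{L-j}$ by a letter $\iota_j\in\{0,1,\dots,N\}$, recording whether it came from the atom or from one of the $N$ intervals. The letters are i.i.d. and independent of $U$. For a finite or infinite word $w=(w_0,w_1,\dots)$, define $v(w)\in\mathbb R^N$ by
$$v_i(w)=\sum_{j:\,w_j=i}a^j .$$
Let $\iota'$ be the word formed by the first $L$ letters of $\iota$. With $\delta'=\delta/(1-b)$,
$$|X_L-\langle v(\iota),U\rangle|\le\delta',\qquad|X_L-\langle v(\iota'),U\rangle-a^LX_0|\le\delta'.\tag{6.2}$$

We shall use the following observation. Suppose two words each contain the letter $i\ne0$ at most once, and exactly one of them has it in position $j$. Then
$$\text{their coordinates }v_i\text{ differ by at least }b^j(1-b).\tag{6.3}$$

Let $\mathcal W$ be the set of words of length $L$ with no repeated non-zero letter. Then $P(\iota'\notin\mathcal W)\le L^2/N$. By (6.3), the vectors $v(w)$, $w\in\mathcal W$, are at distance at least $b^L(1-b)$ from one another in the maximum norm. Put
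$$d=\min\{\|v(\iota)-v(w)\|_\infty:\ w\in\mathcal W,\ w\ne\iota'\}.$$

Fix $M$ with $2b^M<(1-b)^2$. We claim that
$$P(d\le b^n)\le Cp^n/m\qquad(L+M\le n\le m).\tag{6.4}$$
Suppose $d\le b^n$, with the minimum attained at $w$. Truncate $\iota$ to its first $n$ letters. The vector of the truncated word is within $2b^n/(1-b)<b^{n-M}(1-b)$ of $v(w)$.

Call a position of the truncated word *paired* if its letter is non-zero and occurs in that word more than once. By (6.3), every position in $[L,n-M)$ is paired or carries the letter 0. Also some position is paired, since otherwise (6.3) would apply at a position where $\iota'$ and $w$ differ.

Suppose a given set of $k\ge2$ positions is the set of paired ones. At least $k/2$ of them repeat a non-zero letter occurring earlier in that set, and this has probability at most $2^k(k/N)^{k/2}$. The remaining positions in $[L,n-M)$ all carry 0, which independently has probability at most $p^{n-M-L-k}$. There are at most $m^k$ such sets, and $k\le m$. So for large $m$ the total is at most
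$$Cp^n\sum_{k\ge2}\Big(\frac{2}{p\sqrt m}\Big)^k\le\frac{Cp^n}{m},$$
which proves (6.4).

*Step 3: false matches.* Let $\mathcal B$ be the event that $|\langle v(\iota)-v(w),U\rangle|\le3b^m$ for some $w\in\mathcal W$ other than $\iota'$. Since $q$ is bounded, $P(|\langle y,U\rangle|\le3b^m)\le Cb^m/\|y\|_\infty$ for each fixed $y$. At most one of the vectors $v(w)$ is closer than $b^L(1-b)/2$ to $v(\iota)$. Hence
$$P(\mathcal B\mid\iota)\le C(N+1)^Lb^m+\min\{1,Cb^m/d\}.$$
Using (6.4) and $b<p$, we get
$$P(\mathcal B)\le C(N+1)^Lb^m+\frac Cm\sum_{n\le m}b^{m-n}p^n=o(p^m).$$
By Markov's inequality we can fix $U$, for each $m$, so that the convergence (6.1) holds and $P(\mathcal B\mid U)=o(p^m)$. From now on $U$ is fixed in this way.

*Step 4: the correlation.* A run of $m+O(1)$ zeros shows that $P(|X_0|\le b^m)\ge cp^m$. Put $R_i=b^m(1+i/m^2)$ for $0\le i\le m^2$. Since $(cp^m)^{-1/m^2}\to1$, there is $i<m^2$ with
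$$P(|X_0|\le R_{i+1})\le(1+o(1))P(|X_0|\le R_i).$$
Let $A=\{|X_0|\le R_i\}$. Let $A'$ be the event that $X_L$ is within $b^LR_i+\delta'$ of $\langle v(w),U\rangle$ for some $w\in\mathcal W$.

By (6.2), $A\cap\{\iota'\in\mathcal W\}\subset A'$. Since $\iota'$ is independent of $X_0$, this gives $P(A\cap A')\ge(1-o(1))P(A)$.

Conversely, suppose $A'$ occurs, with word $w$, and $m$ is large. If $w=\iota'$, then (6.2) gives $|X_0|\le R_i+2\delta'b^{-L}\le R_{i+1}$. If $w\ne\iota'$, then (6.2) shows that $\mathcal B$ occurs. So $P(A')\le(1+o(1))P(A)$.

Finally, the stationary laws converge weakly to the one belonging to $\mu$, which is absolutely continuous. Hence $P(A)\to0$. The correlation of $1_A$ and $1_{A'}$ therefore tends to 1. ∎

**THEOREM 6.1.** *Let $0<|a|<1$ and $|a|\le p<1$. There is a law $\mu$ on $[-1,1]$, whose only atom is at $0$ and has mass $p$, such that $\phi(t)\to p$ as $|t|\to\infty$ and $\rho_n=1$ for every $n$. Thus* (C) *holds and $G_2$ fails.*

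**PROOF.** Give the laws on $[-1,1]$ the weak topology. The law of $(X_0,X_L)$ depends continuously on $\mu$, and $\rho_L$ is a supremum of correlations of continuous functions. So $\rho_L$ is lower semicontinuous in $\mu$.

Choose $1>p_1>p_2>\cdots$ with limit $p$. Let $\mathcal K_0$ be the whole space, and start from any law in $\mathcal R_{p_1}$. At stage $L$ we are given a law in $\mathcal R_{p_L}$ lying in the interior of a closed set $\mathcal K_{L-1}$.

By Lemma 6.1 we can replace it by a law $\mu^{(L)}\in\mathcal R_{p_L}$, still in that interior, for which $\rho_L>1-1/L$. We do so changing the characteristic function by at most $2^{-L}$. Choose a closed neighbourhood $\mathcal K_L\subset\mathcal K_{L-1}$ of $\mu^{(L)}$ on which $\rho_L>1-1/L$.

Now take mass $p_L-p_{L+1}$ from the atom and spread it uniformly over an interval about 0. Make the interval so short that the new law lies in the interior of $\mathcal K_L$. This law belongs to $\mathcal R_{p_{L+1}}$, and the characteristic function has changed by at most $2(p_L-p_{L+1})$.

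The characteristic functions of the $\mu^{(L)}$ converge uniformly, and the $L$-th tends to $p_L$ at infinity. So the limit law $\mu$ satisfies $\phi(t)\to p$. The formula $\mu\{x\}=\lim_T(2T)^{-1}\int_{-T}^Te^{-itx}\phi(t)dt$ identifies its atoms. Since $\mu$ lies in every $\mathcal K_L$, we have $\rho_n\ge\rho_L>1-1/L$ for all $L\ge n$. ∎

## 7. Speed of Convergence to Normality of the Estimated Density

Let $K$ be a bounded probability density with compact support. Let $h\to0$ and $nh\to\infty$, and put
$$\hat f_n(x)=(nh)^{-1}\sum_{j=1}^nK((x-X_j)/h).$$
Once $G_2$ is known, Nagaev's spectral method applies (see Hervé and Pène (2010)). We give the argument in order to track the dependence on $h$.

**THEOREM 7.1.** *Let the innovations be bounded and non-atomic, let* (C) *hold, and let $f(x)>0$. Then $V(\hat f_n(x))\sim(nh)^{-1}f(x)\int K^2$, and*
$$\sup_t\Big|P\Big[\frac{\hat f_n(x)-E\hat f_n(x)}{V(\hat f_n(x))^{1/2}}\le t\Big]-\Phi(t)\Big|=O((nh)^{-1/2}).$$

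**PROOF.** Let $\zeta$ be the function $K((x-\cdot)/h)$ centred under $\nu$. Put $S_n=\sum_1^n\zeta(X_j)$ and $c_j=E\zeta(X_0)\zeta(X_j)$. Then $|\zeta|\le C$, and $c_0\sim hf(x)\int K^2$ by Theorem 4.1. For $j\ge1$,
$$|c_j|\le Ch\min\{\rho_j,\ h+\sup_y\mu[y-Ch,y+Ch]\}.$$
The supremum tends to 0 because $\mu$ has no atoms, and $\rho_j$ decreases geometrically by Theorem 5.1. Hence $\sigma_h^2:=c_0+2\sum_{j\ge1}c_j\sim c_0$ and $V(S_n)=n\sigma_h^2+O(h)$.

For complex $z$ with $|z|\le1$, put $P_zu=P(e^{iz\zeta}u)$. Then $\|P_z-P\|\le C|z|$ uniformly in $h$. By $G_2$, the eigenvalue 1 of $P$ is simple and the rest of the spectrum lies in a smaller disc. Analytic perturbation theory (Kato (1966), Chapter VII) gives $z_0>0$ and $\kappa<1$, independent of $h$, such that
$$Ee^{izS_n}=(1+O(|z|))\lambda(z)^n+O(|z|\kappa^n),\qquad|z|\le z_0.$$
Here $\lambda(z)=1+O(|z|)$ is an analytic eigenvalue of $P_z$, and $(\log\lambda)''(0)=-\sigma_h^2$.

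Write the eigenfunction as $1+u_z$ with $\int u_z\,d\nu=0$, and let $\Pi_0$ be the projection on the functions of mean zero. Then $(\lambda(z)-\Pi_0P_z)u_z=\Pi_0P_z1$. On the functions of mean zero, the operator on the left is a small perturbation of the invertible operator $I-P$. So $\|u_z\|\le C\|e^{iz\zeta}-1\|\le C|z|h^{1/2}$. Consequently
$$\lambda(z)-1=\int(e^{iz\zeta}-1)(1+u_z)\,d\nu=O(h|z|^2).$$
Cauchy's estimates now give $\log\lambda(z)=-\sigma_h^2z^2/2+O(h|z|^3)$ on a smaller disc.

With $s=\sigma_h\sqrt n$, it follows that for $|t|\le cs$,
$$|Ee^{itS_n/s}-e^{-t^2/2}|\le Cs^{-1}\{(|t|+|t|^3)e^{-t^2/4}+|t|\kappa^n\}.$$
Esséen's smoothing inequality gives the bound $O(1/s)$. Replacing $s$ by $V(S_n)^{1/2}$ costs only $O(1/n)$. ∎

## 8. Concluding Remarks

For first order autoregressions with bounded non-atomic innovations, $G_2$ is equivalent to (C). It supplies a continuous stationary density without further assumptions, and it can hold when there is no transition density of any order. Theorem 7.1 covers such sequences, which lie outside the setting of Basu and Sahoo (1998). At their window-width $h=n^{-1/5}$ it gives the rate $n^{-2/5}$.

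The sufficiency in Theorem 5.1 extends to the ARMA$(1,q)$ sequences $\sum_{i\le q}\beta_iX_{j-i}$ in the following sense. They are functions of the Markov sequence $(X_j,\dots,X_{j-q})$, whose maximal correlation at lag $n>q$ is at most $\rho_{n-q}$. That sequence is therefore $G_2$.

For $p\ge|a|$ we do not have a necessary and sufficient condition. None can depend only on $a$, $p$ and the numbers $\limsup_{|t|\to\infty}|\phi_n(t)|$. Indeed, the law of Theorem 6.1 and any law in $\mathcal R_p$ both satisfy $\phi(t)\to p$, and the latter gives a $G_2$-sequence by Athreya and Pantula (1986). Autoregressions of higher order and unbounded innovations are not treated here.
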